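# A SHORT PROOF OF THE RISK BOUNDS FOR TIME SERIES BINARY CHOICE WITH VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Jiang and Tanner (2010) bound the excess classification risk of three variable selection methods for strongly mixing data: constrained minimization, penalized minimization, and sampling from a Gibbs posterior. This paper gives a short, self-contained proof of all three bounds. Because a classification loss takes only two values, the definition of strong mixing yields a recursion for the tail probabilities of its partial sums. One induction then replaces the coupling and martingale arguments otherwise used for such bounds. No concentration or covariance inequality is quoted. The proof needs fewer assumptions than the original statements, has explicit constants, and improves the dependence on the number of lags.

## 1. INTRODUCTION

Let $(y_t,x_t)$ be a stationary time series with a binary outcome $y_t\in\{0,1\}$ and regressors $x_t\in\Re^K$. A forecaster predicts $y_t$ by

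$$I[b'z_t>0],\qquad z_t'=(1,x_t',y_{t-1},\ldots,y_{t-J}), \tag{1}$$

and selects variables by setting most components of $b$ to zero. Jiang and Tanner (2010), hereafter JT, show that a rule chosen by its sample error predicts almost as well as the best rule with the same number of variables. They assume no model for $y_t$, and they let $K$ exceed the sample size.

JT's three theorems rest on a uniform bound for the difference between sample and population error, their Lemma A.1. Its proof is left to a technical report (Jiang and Tanner, 2008b). Their theorem on the Gibbs posterior also uses two results from Jiang and Tanner (2008a). The difficult step is to obtain an exponential tail bound from strong mixing alone. This is usually done by coupling the data with independent variables or by approximating the sums with martingales.

We prove the tail bound directly from the definition of the mixing coefficient and the inequality $e^x\le 1+x+x^2$ for $|x|\le1$. A single pair of bounds on the loss then gives both uniformity in $b$ and the continuity needed for the Gibbs posterior. Sections 4 and 5 state the theorems, and Section 6 compares the argument with earlier work. The Appendix contains the whole proof and uses no cited result.

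## 2. FORMULATION AND METHOD OF PROOF

The data are $D=(y_t,x_t)_{t=1}^N$, and $n=N-J$ predictions can be evaluated on them. The loss, the risk, and the empirical risk of rule (1) are

$$\ell_t(b)=|y_t-I[b'z_t>0]|,\qquad R(b)=\mathrm E\,\ell_t(b),\qquad R_N(b)=\frac1n\sum_{t=J+1}^N\ell_t(b).$$

For rules with at most $v$ variables, JT obtain the rate

$$\delta_N=N^{-1/2}(J+1)\,v\ln N. \tag{2}$$

Our uniform bound has the rate $v\rho_N$, where

$$\rho_N=\sqrt{(J+\ln N)(\ln N)/N}.$$

For $N\ge3$ we have $J+\ln N\le(J+1)\ln N$, so

$$v\rho_N\le\delta_N/\sqrt{J+1}\le\delta_N. \tag{3}$$

The idea of the proof is as follows. Suppose that $W$ is determined by the past, and that $\xi$ takes two values and is determined by observations at least $m$ periods later. The event $[W+\xi>u]$ is the union of two events, each an intersection of a past event and a future event. With $\alpha(m)$ denoting the mixing coefficient, it follows that

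$$P[W+\xi>u]\le\sum_x P[\xi=x]\,P[W>u-x]+2\alpha(m). \tag{4}$$

If $\mathrm Ee^{\theta\xi}\le1$, the sum on the right preserves the tail bound $e^{-\theta u}$. Each new term therefore adds only $2\alpha(m)$ to that bound.

It matters that mixing is applied to probabilities. If it were applied to $\mathrm Ee^{\theta(W+\xi)}$, the error $\alpha(m)$ would be multiplied by the largest value of $e^{\theta W}$, which is far too large when $m$ is of order $\ln N$.

## 3. NOTATION AND ASSUMPTIONS

Write $|b|_0$ for the number of nonzero components of $b$, and $|b|_1$, $|b|_\infty$ for the usual norms. Let $x_{1t}$ be the first component of $x_t$. Its coefficient $b_2$ is normalized to be $\pm1$, as in Horowitz (1992) and JT. For a constant $C\ge1$ and any positive integer $v$, put

$$\bar\Omega=\{b\in\Re^{K+J+1}:|b_2|=1,\ |b|_\infty\le C\},\qquad H(v)=\{b\in\bar\Omega:|b|_0\le v\}.$$

The coefficient $\alpha(m)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $t$, all events $E$ determined by $(y_s,x_s)_{s\le t}$, and all events $F$ determined by $(y_s,x_s)_{s\ge t+m}$. The integers $K$, $J$, and $v$ may vary with $N$, but constants do not.

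**Assumption 1 (Mixing).** The series is strictly stationary, and $\alpha(m)\le Ae^{-\kappa m}$ for all $m\ge1$, with constants $A>0$ and $0<\kappa\le1$.

This is JT's Assumption 1. Requiring $\kappa\le1$ loses nothing, since $\kappa$ can always be decreased.

**Assumption 2 (Regressors).** The components of $z_t$ other than $x_{1t}$ lie in $[-1,1]$. Given these components, $x_{1t}$ has a density bounded by a constant $S$.

The first part is JT's Assumption 4. The second follows from their Assumption 3, which bounds the density given a larger set of variables: averaging over the extra variables preserves the bound.

**Assumption 3 (Dimensions).** We have $0\le J\le N/2$ and $1\le K\le N^a$ for a constant $a>0$.

JT's Assumptions 5 and 6 imply this for all large $N$. Their Assumption 2, which excludes perfect prediction, is not needed. Neither is positivity of the density of $x_{1t}$.

For $\zeta>0$, the constants in our bounds are

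$$N_0=\max\{6C,\,1+2A\},\qquad M_\zeta=1+(a+\zeta+5)/\kappa,\qquad c_\zeta=3M_\zeta+2S. \tag{5}$$

## 4. CONSTRAINED AND PENALIZED RISK MINIMIZATION

We begin with the maximum score estimator of Manski (1975), restricted to $v$ variables. Both criteria in this section take finitely many values, so their minima are attained. Any measurable choice of minimizer is allowed.

**THEOREM 1 (Risk of the constrained minimizer).** *Let Assumptions 1–3 hold, and let $\hat b$ minimize $R_N$ over $H(v)$. For every $\zeta>0$, $N\ge N_0$, and $v\ge1$,*

$$P\Big[R(\hat b)-\inf_{b\in H(v)}R(b)>2c_\zeta v\rho_N\Big]\le N^{-\zeta v}. \tag{6}$$

By (3), this contains JT's Theorem 1. The failure probability is the same, the rate is smaller by a factor of at least $\sqrt{J+1}$, and there is no growth condition on $v$.

The next result removes the need to fix $v$ in advance.

**THEOREM 2 (Risk of the penalized minimizer).** *Let Assumptions 1–3 hold, and let $\tilde b$ minimize $R_N(b)+\lambda|b|_0$ over $\bar\Omega$. If $\zeta>0$, $N\ge N_0$, and $\lambda\ge c_\zeta\rho_N$, then with probability at least $1-(N^\zeta-1)^{-1}$,*

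$$R(\tilde b)\le\inf_{b\in\bar\Omega}\{R(b)+2\lambda|b|_0\}. \tag{7}$$

*In particular, let $c$ be the value of $c_\zeta$ at $\zeta=2$, and take $\lambda=cN^{-1/2}(J+1)\ln N$. Then almost surely, for all large $N$ and simultaneously for all $v\ge1$,*

$$R(\tilde b)-\inf_{b\in H(v)}R(b)\le2cN^{-1/2}(J+1)\,v\ln N. \tag{8}$$

Statement (8) contains JT's Theorem 2. Our uniform bound holds for models of every size, so the proof needs no preliminary bound on $|\tilde b|_0$.

## 5. RISK MINIMIZATION WITH THE GIBBS POSTERIOR

Given a prior $\pi$ and a constant $\psi>0$, the Gibbs posterior (Zhang, 2006; Jiang and Tanner, 2008a) is

$$Q(db\mid D)\propto e^{-n\psi R_N(b)}\,\pi(db).$$

### 5.1. Condition on the Prior

We keep JT's Assumptions 7 and 8, which together read as follows.

**Assumption 4 (Prior).** The rate $\delta_N$ tends to zero and $\pi$ is supported on $H(v)$. For some constant $L>0$ and each $b_0\in H(v)$, the inequality $\pi[|b-b_0|_1<L\delta_N]>e^{-LN\delta_N}$ holds when $N$ is large.

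As in JT, the inequality is used only at a minimizer $b_0$ of $R$ over $H(v)$, which may change with $N$. Their Section 5.1 gives examples of such priors.

### 5.2. Risk of a Posterior Draw

Let $P_{b,D}$ be the joint law of the data and a draw $b$ from $Q(\cdot\mid D)$.

**THEOREM 3 (Risk under the Gibbs posterior).** *Let Assumptions 1–4 hold. For $\zeta>0$, put $c'_\zeta=2c_\zeta+2SL+2(L+\zeta)/\psi$. Then for all large $N$,*

$$P_{b,D}\Big[R(b)-\inf_{H(v)}R>c'_\zeta\delta_N\Big]\le2N^{-\zeta v}\le N^{-\zeta v/2}. \tag{9}$$

This is JT's Theorem 3, with their constant $c_{\zeta1}$ equal to $c'_\zeta/5$.

## 6. DISCUSSION

The contribution of this paper is the proof. Tail bounds of the same order as Lemma A.1 below are known, and they hold for general bounded variables. We know of three earlier routes to a bound strong enough for JT's theorems.

The closest work is Jiang (2009), which extends Hoeffding's inequality to dependent data and derives uniform bounds for sign classification with variable selection. That route splits the sum into martingale parts and a remainder of conditional expectations. It then needs a martingale exponential inequality, an estimate of the remainder in terms of $\alpha$, and Markov's inequality.

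A second route is coupling (Bosq, 1998, Thm. 1.3; Lampert, Ralaivola, and Zimin, 2018, Cor. 3). It needs the approximation theorem of Bradley (1983), a successive construction of independent copies, an exponential inequality for the copies, and an estimate of the approximation error. A third route is the sharper Bernstein inequality of Merlevède, Peligrad, and Rio (2009), proved by blocking at many scales. It underlies the empirical process bounds of Dedecker, Kroll, Merlevède, and Wendler (2026).

Such general results remain in use even for binary variables: Lovas and Tukora (2026, Lem. 2.1) obtain their binary tail bound from Rio (2017, Thm. 6.1). For JT's problem, each of these chains of results can be replaced by iterating (4). We have not seen the technical report of Jiang and Tanner (2008b), so our comparison is with JT's published article and the works just named.

Several ingredients are borrowed. Splitting time into residue classes goes back to the treatment of $m$-dependent sums in Hoeffding (1963). For independent summands, our induction is the textbook proof of Lundberg's ruin inequality (see Dickson, 2005). Panraksa (2026, Thm. 3.3) uses a one-step mixing recursion along residue classes to bound the probability that none of a sequence of events occurs; we run such a recursion at all thresholds at once. The special tractability of finite-valued variables under strong mixing also underlies Bradley (1983). The passage from a grid to all of $H(v)$ is classical bracketing (van der Vaart and Wellner, 1996, Sect. 2.4). The deductions of the theorems from the uniform bound are shortened versions of arguments in Devroye, Györfi, and Lugosi (1996), Jiang and Tanner (2008a), and JT.

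We close with two remarks on the reach of the method.

1. Lemma A.1 assumes no particular mixing rate. Its proof also applies to variables with at most $d$ values in $[0,1]$, with $d\alpha(m)$ in place of $2\alpha(m)$. This includes losses that weight the two kinds of classification error differently.

2. We do not claim that $v\rho_N$ is the best possible rate. For independent data and polynomially many regressors, Chen and Lee (2018) obtain the rate $\sqrt{v\ln N/N}$ under a growth condition on $v$.

## APPENDIX

For a sequence $X_t$, write $\bar X=n^{-1}\sum_{t=J+1}^NX_t$.

**LEMMA A.1 (Tail bound for indicators).** *For $J<t\le N$, let $X_t\in\{0,1\}$ be determined by $(y_s,x_s)_{s=t-J}^t$ and have mean $p$. For every integer $m\ge1$,*

$$P\Big[\bar X-p>2\sqrt{m(m+J)/n}\Big]\le n\{e^{-m}+2\alpha(m)\}.$$

**Proof.** Put $q=m+J$ and $\theta=\sqrt{mq/n}$. The event is empty if $\theta>1$, so assume $\theta\le1$, which gives $q\le n$. Let $\xi_t=X_t-p-\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

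$$\mathrm Ee^{\theta\xi_t}\le(1+\theta^2)e^{-\theta^2}\le1.$$

Split the times into their $q$ residue classes modulo $q$. Fix a class, and let $W_j$ be the sum of $\xi_t$ over its first $j$ times. We claim that

$$P[W_j>u]\le e^{-\theta u}+2j\alpha(m)\qquad\text{for all real }u. \tag{A.1}$$

This holds for $W_0=0$. If $t$ is the $j$th time in the class, then $W_{j-1}$ is determined by observations up to $t-q$, and $\xi_t$ by observations from $t-J=t-q+m$ onward. Sum over the two values $x$ of $\xi_t$, using first the definition of $\alpha(m)$ and then the induction hypothesis:

$$\begin{aligned}
P[W_j>u]&=\sum_xP[W_{j-1}>u-x,\ \xi_t=x]\\
&\le\sum_xP[W_{j-1}>u-x]\,P[\xi_t=x]+2\alpha(m)\\
&\le e^{-\theta u}\,\mathrm Ee^{\theta\xi_t}+2j\alpha(m).
\end{aligned}$$

This proves (A.1).

If $\bar X-p>2\theta$, then $\sum_t\xi_t>n\theta$, so the sum over some class exceeds $n\theta/q=m/\theta$. The class sizes add up to $n$. By (A.1), this event has probability at most $qe^{-m}+2n\alpha(m)$. ■

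**LEMMA A.2 (Bounds on the loss of nearby rules).** *Fix $\eta\ge0$ and put $U_t(g)=I[(2y_t-1)g'z_t\le\eta]$. Let Assumption 2 hold. If $b,g\in\bar\Omega$ satisfy $b_2=g_2$ and $|b-g|_1\le\eta$, then*

$$1-U_t(-g)\le\ell_t(b)\le U_t(g), \tag{A.2}$$

*and the means of the two outer terms differ by at most $2S\eta$. In particular,*

$$|R(b)-R(g)|\le2S|b-g|_1. \tag{A.3}$$

**Proof.** The terms in $x_{1t}$ cancel, so $|b'z_t-g'z_t|\le\eta$. Hence $b$ predicts correctly when $(2y_t-1)g'z_t>\eta$ and incorrectly when $(2y_t-1)g'z_t<-\eta$. This is (A.2).

The outer terms differ by $I[|g'z_t|\le\eta]$. Since $|g_2|=1$, this event confines $x_{1t}$ to an interval of length $2\eta$ once the other components of $z_t$ are given. Its probability is therefore at most $2S\eta$. Finally, $\ell_t(g)$ also lies between the outer terms, and taking $\eta=|b-g|_1$ gives (A.3). ■

**LEMMA A.3 (Uniform bound).** *Let Assumptions 1–3 hold, and let $\zeta>0$ and $N\ge N_0$. For each integer $k\ge1$, outside an event of probability at most $N^{-\zeta k}$,*

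$$|R_N(b)-R(b)|\le c_\zeta k\rho_N\qquad\text{for all }b\in H(k). \tag{A.4}$$

**Proof.** Let $G$ consist of the points of $H(k)$ whose components are multiples of $1/N$. Then $G=-G$. Each point of $G$ is specified by listing $k$ pairs of a position and a value, with repetition allowed. Since $N\ge6C$,

$$|G|\le\{(K+J+1)(2CN+1)\}^k\le(2N^{a+1}\cdot3CN)^k\le N^{(a+3)k}.$$

Let $m$ be the least integer with $\kappa m\ge(a+\zeta+5)k\ln N$. Put $\eta=k/N$ and $\varepsilon=2\sqrt{m(m+J)/n}$. By Lemma A.1,

$$\bar U(g)\le\mathrm EU_t(g)+\varepsilon\qquad\text{for all }g\in G, \tag{A.5}$$

outside an event of probability at most

$$|G|\,n(1+2A)e^{-\kappa m}\le N^{(a+3)k}\,N^2\,N^{-(a+\zeta+5)k}\le N^{-\zeta k}.$$

Given $b\in H(k)$, round each component toward zero to a multiple of $1/N$. The result is a point $g\in G$ with $g_2=b_2$ and $|b-g|_1\le\eta$. Lemma A.2 and (A.5) give

$$\begin{aligned}
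R_N(b)&\le\bar U(g)\le\mathrm EU_t(g)+\varepsilon\le R(b)+2S\eta+\varepsilon,\\
R_N(b)&\ge1-\bar U(-g)\ge1-\mathrm EU_t(-g)-\varepsilon\ge R(b)-2S\eta-\varepsilon.
\end{aligned}$$

Since $m\le M_\zeta k\ln N$ and $n\ge N/2$, we have $\varepsilon\le2\sqrt2\,M_\zeta k\rho_N$. Also $\eta\le k\rho_N$. Thus $2S\eta+\varepsilon\le c_\zeta k\rho_N$. ■

**Proof of Theorem 1.** Suppose (A.4) holds with $k=v$. Then for every $b\in H(v)$,

$$R(\hat b)\le R_N(\hat b)+c_\zeta v\rho_N\le R_N(b)+c_\zeta v\rho_N\le R(b)+2c_\zeta v\rho_N.$$

Taking the infimum over $b$ gives (6). ■

**Proof of Theorem 2.** Outside an event of probability at most $\sum_{k\ge1}N^{-\zeta k}=(N^\zeta-1)^{-1}$, (A.4) holds for every $k$. Then $|R_N(b)-R(b)|\le\lambda|b|_0$ throughout $\bar\Omega$. Hence, for every $b\in\bar\Omega$,

$$R(\tilde b)\le R_N(\tilde b)+\lambda|\tilde b|_0\le R_N(b)+\lambda|b|_0\le R(b)+2\lambda|b|_0.$$

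This proves (7). The choice $\lambda=cN^{-1/2}(J+1)\ln N$ is admissible for $\zeta=2$ by (3). Since $\sum_{N\ge2}(N^2-1)^{-1}<\infty$, the Borel–Cantelli lemma gives (8). ■

**Proof of Theorem 3.** Two points of $\bar\Omega$ with $|b-g|_1<2$ have $b_2=g_2$. By (A.3), $R$ is therefore continuous, and it attains its minimum over the compact set $H(v)$ at some $b_0$. Put

$$B=\{b\in H(v):|b-b_0|_1<L\delta_N\},\qquad F=\{b\in H(v):R(b)>R(b_0)+c'_\zeta\delta_N\}.$$

For large $N$ we have $\pi(B)>e^{-LN\delta_N}$ and $L\delta_N<2$. In particular, (A.3) gives $R\le R(b_0)+2SL\delta_N$ on $B$.

We may assume that $F$ is nonempty. If (A.4) holds with $k=v$, then by (3),

$$\inf_FR_N-\sup_BR_N\ge(c'_\zeta-2SL-2c_\zeta)\delta_N=2(L+\zeta)\delta_N/\psi.$$

Using $2n\ge N$ and $N\delta_N\ge v\ln N$, we obtain

$$Q(F\mid D)\le\frac{\exp(-n\psi\inf_FR_N)}{\pi(B)\exp(-n\psi\sup_BR_N)}\le e^{LN\delta_N-(L+\zeta)N\delta_N}\le N^{-\zeta v}.$$

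Adding the probability that (A.4) fails gives the first inequality in (9). The second holds as soon as $N^{\zeta/2}\ge2$. ■
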